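# ALMOST EVERYWHERE IMPLICIT FUNCTION THEOREMS FOR SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

Consider an inclusion $0\in F(p,x)$, where $p$ runs through a topological space $P$, the spaces $X,Y$ are Banach, and $F:P\times X\rightrightarrows Y$. Its solutions form the *implicit map*

$$G(p):=\{x\mid 0\in F(p,x)\}.$$

N. D. Yen [16] proved that $G$ is lower semicontinuous near a given solution and that $d[x,G(p)]\le\gamma^{-1}d[0,F(p,x)]$. His main hypothesis is that $F(p,\cdot)$ has, at every point concerned, a prederivative with Banach constant at least $\gamma$. Later work replaced prederivatives by coderivatives and slopes, and reached criteria that are necessary as well as sufficient for metric regularity [2, 5, 8, 9, 11]. These criteria must also be verified at every point.

The derivative of a Lipschitz map is available only almost everywhere, and the function $|x|$ shows that the remaining points cannot simply be ignored. There are two classical remedies. Clarke [3] and Pourciau [12] require every matrix in the convex hull of the limiting Jacobians to be surjective. For maps from $R^n$ to $R^n$, Reshetnyak [13] and Martio and Väisälä [10] fix the sign of the determinant.

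In the first part of this paper we show that Yen's descent condition is needed only for *almost every* $x$, provided that the descent directions form a vector field whose divergence is bounded below by an $L^q$ function (Theorem 2.1). Here $\dim X=n$, $\dim Y=m$, the map $F(p,\cdot)$ is pseudo-Lipschitz with closed graph, the prederivatives are locally bounded, and

$$q=n-m+1+d,$$

where $d$ bounds the dimension of the values of $F$. Thus $q=n-m+1$ for single-valued maps, while $q=n$ serves for arbitrary values. All of Yen's conclusions hold with the same constant, and for integer $d$ the exponent is optimal. A Banach space version (Theorem 2.2) contains Theorem 2.1 of [16]. For single-valued maps with $2\le m\le n$, a distortion inequality gives lower semicontinuity with no lower bound on the Banach constant (Theorem 2.3). This extends Reshetnyak's openness theorem to $n>m$ and covers maps that are not metrically regular.

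The second part treats the pseudo-Lipschitz property and the stability of inequalities. In particular, a Lipschitz map $f:R^n\to R^m$ is open at a linear rate in each of the following cases:

- $f\in W^{2,n-m+1}_{\rm loc}$, and its derivative is uniformly surjective almost everywhere;
- a fixed linear combination of the $m\times m$ minors of its derivative has a positive essential lower bound.

As far as we know, both statements are new for $1<m<n$.

## 1. PRELIMINARIES

**1.** We write $B(a,r)$ and $\bar B(a,r)$ for open and closed balls, $d[a,M]$ for distance, and $S^*$ for the unit sphere of $Y^*$.

A set-valued map $\Phi$ is *l.s.c.* at $\bar x$ if $d[y,\Phi(x)]\to0$ as $x\to\bar x$, for each $y\in\Phi(\bar x)$. It is *u.s.c.* at $\bar x$ if, for each $\varepsilon>0$, we have $\Phi(x)\subset\Phi(\bar x)+\bar B(0,\varepsilon)$ for $x$ near $\bar x$.

DEFINITION 1.1 [1]. The map $\Phi$ is *pseudo-Lipschitz* around $(\bar x,\bar y)\in\operatorname{gr}\Phi$ with modulus $L$ if there are neighbourhoods $O$ of $\bar x$ and $V$ of $\bar y$ such that

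$$\Phi(x)\cap V\subset\Phi(x')+L\|x-x'\|\bar B(0,1)\qquad(x,x'\in O).$$

The next notions are due to P. H. Sach; see [16].

DEFINITION 1.2. Let $t:X\rightrightarrows Y$ be u.s.c. and positively homogeneous, with $t(0)=\{0\}$. Put $c_t(y^*,h)=\sup\{\langle y^*,k\rangle\mid k\in t(h)\}$. The *Banach constant* of $t$ is

$$C(t)=-\sup_{y^*\in S^*}\ \inf_{\|h\|\le1}c_t(y^*,h).$$

We call $t$ a *prederivative* of $\Phi$ at $(x,y)\in\operatorname{gr}\Phi$ if, for every $\varepsilon>0$ and all $x'$ close enough to $x$, some $y'\in\Phi(x')$ satisfies

$$\langle y^*,y'-y\rangle\le c_t(y^*,x'-x)+\varepsilon\|x'-x\|\quad\text{whenever }\|y^*\|\le1 .$$

The values of $t$ are bounded, since $t$ is u.s.c. at $0$. For fixed $h$ and $\tau\downarrow0$, the definition supplies points $y_\tau\in\Phi(x+\tau h)$ with

$$\langle y^*,y_\tau-y\rangle\le\tau c_t(y^*,h)+o(\tau),\qquad \|y_\tau-y\|\le\tau\sup_{k\in t(h)}\|k\|+o(\tau).\tag{1.1}$$

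**2.** Let $E$ be an affine subspace of $X$ of finite dimension $n\ge1$. We normalize its Lebesgue measure so that unit balls have measure one. Let $\Phi:E\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gr}\Phi$.

DEFINITION 1.3. A *descent field of type* $(\gamma,L,q)$ for $y^*\in S^*$ near $(\bar x,\bar y)$ is a bounded measurable vector field $h$ on an open neighbourhood $O\subset E$ of $\bar x$, with $\inf\|h\|>0$, which has the following two properties.

(i) There is a neighbourhood $V$ of $\bar y$ such that, for almost every $x\in O$ and every $y\in\Phi(x)\cap V$, some prederivative $t$ of $\Phi$ at $(x,y)$ satisfies

$$c_t(y^*,h(x))\le-\gamma\|h(x)\|,\qquad t(h(x))\subset\bar B(0,L\|h(x)\|).$$

(ii) For some nonnegative $g\in L^q(O)$, we have $\operatorname{div}h\ge-g$ in the sense of distributions.

By mollification, (ii) gives

$$\int Dw\cdot h\le\int gw\tag{1.2}$$

for every nonnegative Lipschitz function $w$ with compact support in $O$.

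DEFINITION 1.4. The values of $\Phi$ have *dimension at most* $d$ near $(\bar x,\bar y)$ if there are neighbourhoods $O$ of $\bar x$ and $V$ of $\bar y$, and a constant $C_0$, with the following property. For $x\in O$ and $0<r\le R$, the part of $\Phi(x)\cap V$ lying in any ball of radius $R$ can be covered by at most $C_0(R/r)^d$ balls of radius $r$.

This is a uniform bound on the Assouad dimension. It holds with $d=0$ for single-valued maps. It also holds when each value lies in a $d$-dimensional affine subspace.

**3.** We shall use three known results.

LEMMA 1.1 (Ekeland [6]). *Let $v\ge0$ be a finite lower semicontinuous function on a closed subset $Z$ of a Banach space. Given $x\in Z$ and $\lambda>0$, there is $\bar x\in Z$ such that $v(\bar x)+\lambda\|\bar x-x\|\le v(x)$ and $v(\bar x)\le v(z)+\lambda\|z-\bar x\|$ for all $z\in Z$.*

In the next two lemmas the norms are Euclidean. Let $O\subset R^n$ be open, let $m\le n$, and let $f\in W^{1,m}_{\rm loc}(O,R^m)$ be continuous. For an $m$-element set $I\subset\{1,\dots,n\}$, put $J_I=\det(\partial f/\partial x_I)$.

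LEMMA 1.2 (Piola's identity). *Let $\psi$ be a smooth vector field on an open set containing $f(O)$. Let $h_I$ be the field whose components in $I$ are $\operatorname{adj}(\partial f/\partial x_I)\psi(f)$ and whose other components vanish. Then*

$$Df\,h_I=J_I\psi(f),\qquad\|h_I\|\le\|Df\|^{m-1}\|\psi(f)\|,\qquad\operatorname{div}h_I=J_I\,(\operatorname{div}\psi)(f).$$

The first two relations are linear algebra. For smooth $f$, the third holds because the rows of the cofactor matrix are divergence free [7, §8.1.4]. The general case follows because mollifications of $f$ converge locally uniformly and in $W^{1,m}_{\rm loc}$.

LEMMA 1.3 (Harnack's inequality [14, 15]). *Let $1<m\le n$, and let $u\ge0$ be a continuous function in $W^{1,m}_{\rm loc}(B(x,3r))$. Suppose that a measurable field $h$ satisfies*

$$\operatorname{div}h=0,\qquad h\cdot\nabla u\ge Q^{-1}\|\nabla u\|^m,\qquad\|h\|\le Q^{m-1}\|\nabla u\|^{m-1}.$$

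*Then $\sup_{B(x,r)}u\le C_1\inf_{B(x,r)}u$, where $C_1$ depends only on $n,m,Q$.*

## 2. LOWER SEMICONTINUITY OF IMPLICIT MAPS

We keep the standing assumptions of [16]: $0\in F(p_0,x_0)$, each set $F(p,x)$ has an element of least norm, and the norm of $Y$ is Fréchet differentiable away from the origin. Its derivative at $y\neq0$ is denoted by $\nu(y)\in S^*$.

THEOREM 2.1. *Let $\dim X=n$ and $\dim Y=m$ be finite and positive. Let $\max\{0,m-n\}\le d\le m-1$, and put $q=n-m+1+d$. Assume the following.*

*(a) The maps $F(\cdot,x)$ are l.s.c. on $P$, and the maps $F(p,\cdot)$ are u.s.c. on $X$.*

*(b) There are $\gamma>0$ and open neighbourhoods $A$ of $p_0$ and $B$ of $x_0$ such that, whenever $(p,x)\in A\times B$ and $y\in F(p,x)$, the map $\Phi=F(p,\cdot)$ satisfies at least one of these conditions:*

- *(b₁) It has a prederivative $t$ at $(x,y)$ with $C(t)\ge\gamma$.*
- *(b₂) Near $(x,y)$ it has closed graph and is pseudo-Lipschitz. If $d<m-1$, its values have dimension at most $d$ there. For each $\gamma'\in(0,\gamma)$ there is $L$ such that every $y^*\in S^*$ admits a descent field of type $(\gamma',L,q)$ near $(x,y)$.*

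*Then there are open neighbourhoods $U$ of $p_0$ and $V$ of $x_0$ such that:*

1. *$\tilde G(p):=G(p)\cap V$ is nonempty for $p\in U$.*
2. *$\tilde G$ is l.s.c. on $U$.*

*If $F$ is also l.s.c. at $(p_0,x_0)$, then:*

3. *$d[x,G(p)]\le\gamma^{-1}d[0,F(p,x)]$ for all $(p,x)$ near $(p_0,x_0)$.*

In [16], condition (b₁) is required at all points. Condition (b₂) asks for no prederivative over an arbitrary null set of $x$, which may be dense. Apart from $\gamma$, none of its bounds needs to be uniform in $p$.

THEOREM 2.2. *The conclusions of Theorem 2.1 hold for Banach spaces $X,Y$ of any dimension if (b₂) is replaced by the following condition:*

- *(b₃) For every $y^*\in S^*$ and $\gamma'\in(0,\gamma)$ there is a finite-dimensional affine subspace $E\ni x$ such that, near $(x,y)$, the restriction $\Phi|_E$ has locally compact graph, is pseudo-Lipschitz, and admits a descent field for $y^*$ of type $(\gamma',L,\dim E)$ for some $L$.*

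The proofs rest on two lemmas. The first converts descent almost everywhere into one finite step from a prescribed point. Note that $L$ may always be increased and that descent fields may be multiplied by positive constants.

LEMMA 2.1. *Let $\dim E=n$ and $0<\gamma'<\gamma\le L$. Suppose that near $(\bar x,\bar y)$ the map $\Phi:E\rightrightarrows Y$ has locally compact graph and is pseudo-Lipschitz with modulus $L$. Let $h$ be a descent field of type $(\gamma,L,q)$ for $y^*$, with $\|h\|\ge1$ and $\operatorname{div}h\ge-g$. Put*

$$\kappa=\frac{\gamma-\gamma'}4,\qquad\varepsilon=\frac\kappa{2L},\qquad M=\frac{4L}\varepsilon,\qquad\sigma=\Big(\frac\kappa{3L}\Big)^n .$$

*There are a neighbourhood $W$ of $(\bar x,\bar y)$ and $\rho_0>0$ with the following property. If $(\xi,\eta)\in W\cap\operatorname{gr}\Phi$, $0<\rho<\rho_0$ and*

$$\int_{B(\xi,\rho)}g<\sigma\rho^{n-1},\tag{2.1}$$

*then some $(x,y)\in\operatorname{gr}\Phi$ with $\|x-\xi\|\le\rho$ and $\|y-\eta\|\le M\rho$ satisfies*

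$$\langle y^*,y-\eta\rangle+\varepsilon\|y-\eta\|+\gamma'\|x-\xi\|<0.\tag{2.2}$$

*Proof.* Choose $W$ and $\rho_0$ so that all the local assumptions apply on $\bar B(\xi,\rho)\times\bar B(\eta,M\rho)$, and so that the part of the graph in this set is compact. Suppose that (2.2) fails throughout that part. For $x\in\bar B(\xi,\rho)$ define

$$u(x)=\min\{\langle y^*,y-\eta\rangle+2\varepsilon\|y-\eta\|\ \mid\ y\in\Phi(x),\ \|y-\eta\|\le M\rho\}.$$

The set $\Phi(x)$ has a point within $L\|x-\xi\|$ of $\eta$, and $\varepsilon\le1/8$. Hence the minimum exists, and

$$-\gamma'\|x-\xi\|\le u(x)\le2L\|x-\xi\|.\tag{2.3}$$

Since (2.2) fails, every minimizer $y$ satisfies $\varepsilon\|y-\eta\|\le u(x)+\gamma'\rho<3L\rho$. Thus $\|y-\eta\|<\frac34M\rho$. If $x'$ is another point of the ball, then $\Phi(x')$ has a point within $L\|x-x'\|\le M\rho/4$ of $y$, and that point competes in the definition of $u(x')$. So $u$ is $2L$-Lipschitz.

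Let $x$ be an interior point at which $u$ is differentiable and Definition 1.3(i) applies. Use (1.1) at a minimizer $y$, in the direction $h(x)$. The points $y_\tau$ are competitors for small $\tau$. Therefore, almost everywhere,

$$Du\cdot h\le(-\gamma+2\varepsilon L)\|h\|=-(\gamma-\kappa)\|h\|.\tag{2.4}$$

Now set

$$w(x)=\big(\kappa\rho-u(x)-(\gamma'+2\kappa)\|x-\xi\|\big)_+ .$$

By (2.3), $w\le\kappa\rho$, the support of $w$ lies in $\bar B(\xi,\rho/2)$, and $w>0$ on $B(\xi,\kappa\rho/(3L))$. By (2.4), $Dw\cdot h\ge\kappa\|h\|\ge\kappa$ almost everywhere on $\{w>0\}$. Also $Dw=0$ almost everywhere on $\{w=0\}$. Hence (1.2) gives

$$\kappa\sigma\rho^n\le\int Dw\cdot h\le\kappa\rho\int_{B(\xi,\rho)}g,$$

contrary to (2.1). ∎

When $q<n$, condition (2.1) may fail at arbitrarily small scales. We shall show that most rays in $Y$ avoid the values responsible for this, and then follow such a ray in small steps. The stepping procedure is a variant of proximal aiming; compare [4, Chapter 4].

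LEMMA 2.2. *Let $\dim X=n$, $\dim Y=m$, $0\le d<m-1$ and $q=n-m+1+d\ge1$. Suppose that near $(\bar x,\bar y)$ the map $\Phi:X\rightrightarrows Y$ has closed graph, is pseudo-Lipschitz, and has values of dimension at most $d$. Suppose also that every $y^*\in S^*$ admits a descent field of type $(\gamma,L,q)$ there. Let $0<\gamma'<\gamma$. Then, for all small $T>0$ and every unit vector $e\in Y$, there is $x$ with*

$$\bar y+Te\in\Phi(x),\qquad\gamma'\|x-\bar x\|\le T.$$

*Proof. Step 1: choice of constants and of a starting point.* Increase $L$ so that $L\ge\gamma$ and $L$ is a pseudo-Lipschitz modulus. Take $\varepsilon,M,\sigma$ from Lemma 2.1. Choose a finite $\varepsilon/2$-net in $S^*$, and for each of its elements a descent field of norm at least one. Let $g$ be the sum of the associated $L^q$ functions.

Fix $\delta>0$ so small that the set

$$\Gamma=\operatorname{gr}\Phi\cap\big(\bar B(\bar x,\delta)\times\bar B(\bar y,\delta)\big)$$

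is compact and Lemma 2.1 applies on $\Gamma$ to every element of the net. We also require that Definitions 1.1 and 1.4 hold with $O=B(\bar x,2\delta)$ and $V=B(\bar y,2\delta)$, and that $g$ is defined on $O$. Put $g=0$ outside $O$.

The map $\nu$ is continuous and homogeneous of degree zero. Hence there is $\theta\in(0,1)$, with $M\theta\le1/2$, such that for all $r>0$

$$\|\nu(y)-\nu(y')\|\le\varepsilon/2\quad\text{if }r\le\|y\|\le2r\text{ and }\|y-y'\|\le M\theta r.\tag{2.5}$$

Since $q>0$, Fubini's theorem gives

$$\int g(x)^q\|x-a\|^{q-n}\,dx<\infty\tag{2.6}$$

for almost every $a$. By the pseudo-Lipschitz property, there are points $(a,b)\in\Gamma$ satisfying (2.6) arbitrarily close to $(\bar x,\bar y)$. Fix one with $\|a-\bar x\|<\delta/4$ and $\|b-\bar y\|<\delta/4$.

Let $0<T\le\min\{1,\gamma'\}\delta/4$. For a large integer $N$, put $r=T/N$ and $\rho=\theta r$. Below, $c$ and $C$ denote positive constants independent of $N$.

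*Step 2: few directions are blocked.* Call $\xi\in\bar B(\bar x,\delta)$ *bad* if (2.1) fails. Call a unit vector $e$ *blocked* if there are $\tau\ge r$ and $(\xi,\eta)\in\Gamma$ such that

$$\xi\text{ is bad},\qquad\gamma'\|\xi-a\|\le\tau,\qquad\|\eta-b-\tau e\|\le2r.\tag{2.7}$$

We measure a set of unit vectors by the outer Lebesgue measure of the part of the unit ball lying on the corresponding rays. A set of diameter at most $s$ then has measure at most $Cs^{m-1}$, and nonempty open subsets of the sphere have positive measure. We claim that the measure of the blocked set tends to zero as $N\to\infty$.

Take a maximal family of bad points $\xi_i$ with mutual distances at least $2\rho$, and put $R_i=\|\xi_i-a\|+r$. Let $g_r$ equal $g$ where $g>\sigma/(2\rho)$, and zero elsewhere. The integral of $g_r$ over $B(\xi_i,\rho)$ is at least $\sigma\rho^{n-1}/2$. By Jensen's inequality,

$$\int_{B(\xi_i,\rho)}g_r^q\ge c\,r^{n-q}.$$

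These balls are disjoint, $\|x-a\|\le R_i$ on the $i$-th ball, and $q<n$. Consequently,

$$\sum_i(r/R_i)^{n-q}\le C\int g_r(x)^q\|x-a\|^{q-n}\,dx\longrightarrow0\tag{2.8}$$

by (2.6) and dominated convergence.

Suppose that (2.7) holds, and choose $i$ with $\|\xi-\xi_i\|\le2\rho$. Then $\tau\ge c_0R_i$, where $c_0=(3+1/\gamma')^{-1}$. For large $N$, the pseudo-Lipschitz property also shows that $b+\tau e$ lies within $(2+2L)r$ of $\Phi(\xi_i)\cap V$.

Fix $i$ and $s\ge c_0R_i$, and consider the times $\tau\in[s,2s]$. The relevant part of $\Phi(\xi_i)\cap V$ lies in $B(b,Cs)$, so it is covered by at most $C(s/r)^d$ balls of radius $r$. If $(\tau,e)$ and $(\tau',e')$ correspond to the same ball, then $\|\tau e-\tau'e'\|\le Cr$. This gives $|\tau-\tau'|\le Cr$, and hence $\|e-e'\|\le Cr/s$. The directions in question therefore have measure at most

$$C(r/s)^{m-1-d}=C(r/s)^{n-q}.$$

Sum over $s=2^kc_0R_i$, $k\ge0$, and then over $i$. The claim follows from (2.8).

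*Step 3: following an unblocked ray.* Let $e$ be unblocked, let $r\le\delta/6$, and put $z_j=b+jre$. We construct points $(a_j,b_j)\in\Gamma$, $0\le j\le N$, such that

$$\|b_j-z_j\|\le r,\qquad\gamma'\|a_j-a\|+\|b_j-z_j\|\le jr.\tag{2.9}$$

Start from $(a_0,b_0)=(a,b)$. Given $(a_j,b_j)$ with $j<N$, let $(\xi,\eta)$ minimize

$$\|y-z_{j+1}\|+\gamma'\|x-a_j\|$$

over $\Gamma$. The minimum is at most $\|b_j-z_j\|+r\le2r$. Thus $(\xi,\eta)$ satisfies the second inequality of (2.9) with index $j+1$, and $\|\eta-z_{j+1}\|\le2r$. Since $e$ is unblocked, (2.7) with $\tau=(j+1)r$ shows that $\xi$ is not bad.

Suppose that $\|\eta-z_{j+1}\|>r$. Choose $y^*$ in the net within $\varepsilon/2$ of $\nu(\eta-z_{j+1})$, and let $(x,y)$ be supplied by Lemma 2.1. This point belongs to $\Gamma$, because $\|\xi-\bar x\|\le\delta/2$ and $\|\eta-\bar y\|\le\delta/2+2r$. Convexity of the norm, (2.5) and (2.2) give

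$$\begin{aligned}\|y-z_{j+1}\|-\|\eta-z_{j+1}\|&\le\langle\nu(y-z_{j+1}),y-\eta\rangle\\&\le\langle y^*,y-\eta\rangle+\varepsilon\|y-\eta\|<-\gamma'\|x-\xi\|.\end{aligned}$$

By the triangle inequality, this contradicts the minimality of $(\xi,\eta)$. We may therefore take $(a_{j+1},b_{j+1})=(\xi,\eta)$.

*Step 4: passage to the limit.* By Step 2, any unit vector $e$ is a limit of vectors $e_N$ that are unblocked at scale $T/N$. Apply (2.9) to $e_N$ with $j=N$, and use the compactness of $\Gamma$. We obtain a point $(x,b+Te)\in\Gamma$ with $\gamma'\|x-a\|\le T$. Finally, let $(a,b)\to(\bar x,\bar y)$ and use compactness again. ∎

*Proof of Theorems 2.1 and 2.2.* Fix $p\in A$, $\bar x\in B$, a nonzero $\bar y\in F(p,\bar x)$, and $\gamma'\in(0,\gamma)$. We first show that there are points $(x,y)\in\operatorname{gr}F(p,\cdot)$, arbitrarily close to $(\bar x,\bar y)$, with

$$\|y\|+\gamma'\|x-\bar x\|<\|\bar y\|.\tag{2.10}$$

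Put $y^*=\nu(\bar y)$.

Under (b₁), choose $h$ with $\|h\|\le1$ and $c_t(y^*,h)<-\gamma'$. Then (2.10) follows from (1.1) and the differentiability of the norm.

Under (b₃), take a descent field for $y^*$ with rate in $(\gamma',\gamma)$, and write $n=\dim E$. Hölder's inequality gives

$$\rho^{1-n}\int_{B(\bar x,\rho)}g\le\|g\|_{L^n(B(\bar x,\rho))}\longrightarrow0 .$$

So Lemma 2.1 applies at $(\xi,\eta)=(\bar x,\bar y)$ for all small $\rho$. Near $\bar y$ we have $\|y\|\le\|\bar y\|+\langle y^*,y-\bar y\rangle+\varepsilon\|y-\bar y\|$, and hence (2.2) implies (2.10). This also covers (b₂) when $d=m-1$.

Under (b₂) with $d<m-1$, take $\gamma''\in(\gamma',\gamma)$ and descent fields with a common rate in $(\gamma'',\gamma)$. Apply Lemma 2.2 with $e=-\bar y/\|\bar y\|$. For small $T$ it gives a graph point with $\|y\|=\|\bar y\|-T$ and $\gamma''\|x-\bar x\|\le T$. Again (2.10) holds.

The rest follows Yen's variational argument. Put $v_p(x)=d[0,F(p,x)]$. This function is lower semicontinuous in $x$, because $F(p,\cdot)$ is u.s.c. We claim that

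$$d[x,G(p)]\le v_p(x)/\gamma\quad\text{if }p\in A,\ \ \bar B(x,R)\subset B,\ \ v_p(x)<\gamma R.\tag{2.11}$$

Take $\gamma'\in(v_p(x)/R,\gamma)$ and apply Lemma 1.1 on $\bar B(x,R)$ with $\lambda=\gamma'$. The resulting point $\bar x$ satisfies $\|\bar x-x\|\le v_p(x)/\gamma'<R$. If an element $\bar y$ of least norm in $F(p,\bar x)$ were nonzero, (2.10) would contradict the second inequality of Lemma 1.1. Thus $\bar x\in G(p)$. Letting $\gamma'\uparrow\gamma$ proves (2.11).

Choose $R>0$ with $\bar B(x_0,2R)\subset B$, and put

$$V=B(x_0,R),\qquad U=\{p\in A\mid v_p(x_0)<\gamma R\}.$$

By (a), $U$ is an open neighbourhood of $p_0$. Assertion 1 is (2.11) at $x_0$. If $p\in U$ and $x\in\tilde G(p)$, then $v_{p'}(x)\to0$ as $p'\to p$. Hence $d[x,G(p')]\to0$, and assertion 2 follows because $V$ is open. If $F$ is l.s.c. at $(p_0,x_0)$, then $v_p(x)<\gamma R$ near that point, and (2.11) gives assertion 3. ∎

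*Remark 2.1.* Constant fields give the condition of Clarke and Pourciau. Let $f$ be locally Lipschitz, and suppose that all matrices $D$ in its generalized Jacobian at $x$ have Banach constant at least $\gamma$. For each $y^*\in S^*$, separation yields a unit vector $h$ with $\langle y^*,Dh\rangle\le-\gamma$ for all these matrices. Near $x$, this $h$ is a descent field of any smaller rate, with $g=0$.

*Remark 2.2.* Continuity cannot replace the pseudo-Lipschitz assumption in (b₂). If $c$ is the Cantor function, then $x-c(x)$ has derivative one almost everywhere and a local minimum at $1/3$.

For single-valued maps, divergence-free fields also allow the Banach constant to degenerate. The norms are now Euclidean, and $J_I$ denotes the minors of $D_xf$.

THEOREM 2.3. *Let $2\le m\le n$, let $B\subset R^n$ be an open ball, and let $f:P\times B\to R^m$ be continuous. Assume that $f(p_0,x_0)=0$ and $f(p_0,\cdot)\not\equiv0$. Suppose there is $Q\ge1$ such that, for each $p$, the map $f(p,\cdot)$ belongs to $W^{1,m}_{\rm loc}(B,R^m)$ and*

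$$\|D_xf\|^m\le Q\sum_Ia_IJ_I\quad\text{almost everywhere in }B.\tag{2.12}$$

*Here the numbers $a_I$ may depend on $p$, and $\sum|a_I|\le1$. Then $G(p)=\{x\in B\mid f(p,x)=0\}$ is nonempty and l.s.c. on a neighbourhood of $p_0$.*

*In particular, a nonconstant continuous map in $W^{1,m}_{\rm loc}(B,R^m)$ satisfying (2.12) is open.*

*Proof.* We use Reshetnyak's idea [13] of treating $-\log\|f\|$ as a solution of an elliptic equation. Fix $p$ for the moment and omit it. For $\varepsilon>0$ and a constant $M>0$, put

$$N=(\|f\|^2+\varepsilon^2)^{1/2},\quad u=\log\frac MN,\quad\vartheta=\frac{\|f\|}N,\quad\lambda=\frac{\|Df\|}N,\quad j=N^{-m}\sum a_IJ_I .$$

Apply Lemma 1.2 with $\psi(y)=-y(\|y\|^2+\varepsilon^2)^{-m/2}$, and set $h=\sum a_Ih_I$. We obtain

$$\begin{gathered}\|\nabla u\|\le\lambda,\qquad\|h\|\le\lambda^{m-1},\qquad j\ge\lambda^m/Q,\\ h\cdot\nabla u=\vartheta^2j,\qquad\operatorname{div}h=-m(1-\vartheta^2)j.\end{gathered}\tag{2.13}$$

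On an open set where $f$ has no zero, these relations also hold for $\varepsilon=0$.

We first show that if $f\not\equiv0$, then its zero set has empty interior. Let $\zeta\ge0$ be smooth with compact support in $B$. Choose $M$ so that $u\ge1$ near this support for all $\varepsilon\le1$. Test the last relation of (2.13) with $\zeta^mu^{1-m}$. This is permitted because the test function is continuous and lies in $W^{1,m}$, while $h\in L^{m/(m-1)}_{\rm loc}$ and $j\in L^1_{\rm loc}$. The result is

$$\int\zeta^mj\big[(m-1)\vartheta^2u^{-m}+m(1-\vartheta^2)u^{1-m}\big]=m\int\zeta^{m-1}u^{1-m}\,h\cdot\nabla\zeta .$$

The bracket is at least $(m-1)u^{-m}$. By (2.13) and Hölder's inequality,

$$\|\zeta\nabla\log u\|_{L^m}\le\|\zeta\lambda/u\|_{L^m}\le2Q\|\nabla\zeta\|_{L^m}.\tag{2.14}$$

Suppose that $f$ vanishes on a nonempty open set but not identically. Take a ball $B'$, compactly contained in $B$, which meets both that open set and $\{f\ne0\}$. Take $\zeta=1$ on $B'$. As $\varepsilon\downarrow0$, the function $\log u$ tends uniformly to infinity on one nonempty open subset of $B'$ and stays bounded on another. This contradicts (2.14) and Poincaré's inequality.

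Now let $p$ belong to the open set $\{p\mid f(p,\cdot)\not\equiv0\}$. Let $x\in G(p)$ and $\bar B(x,3r)\subset B$. By the preceding paragraph, there is $x'\in B(x,r)$ with $f(p,x')\ne0$. By continuity and compactness, there is $M$ such that $\|f(p',\cdot)\|\le M$ on $\bar B(x,3r)$ for all $p'$ near $p$.

Suppose that $f(p',\cdot)$ has no zero in $B(x,3r)$, and apply (2.13) to it with $\varepsilon=0$. Then $\operatorname{div}h=0$ and

$$\lambda^m/Q\le h\cdot\nabla u\le\lambda^{m-1}\|\nabla u\|.$$

So $\|\nabla u\|\le\lambda\le Q\|\nabla u\|$, and Lemma 1.3 gives

$$\log\frac M{\|f(p',x)\|}\le C_1\log\frac M{\|f(p',x')\|}.$$

This is impossible for $p'$ close to $p$, since $f(p,x)=0$ and $f(p,x')\neq0$. Hence $G(p')$ meets $B(x,3r)$ for all $p'$ near $p$. This proves lower semicontinuity, and also nonemptiness near $p_0$. For the last assertion, apply the result to $f(x)-p$ with $p\in R^m$. ∎

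For $n=m$, (2.12) is the definition of bounded distortion, up to orientation. It also holds for holomorphic functions of several complex variables. The example $f(z)=z^2$ shows that no linear error bound can be expected in Theorem 2.3.

## 3. PSEUDO-LIPSCHITZ PROPERTY OF IMPLICIT MAPS

Let $P$ be a normed space, and retain the standing assumptions of Section 2.

THEOREM 3.1. *Suppose that the maps $F(p,\cdot)$ are u.s.c. and that (b) holds in the form of Theorem 2.1 or of Theorem 2.2. Suppose also that, for some $l>0$,*

$$F(p,x)\subset F(p',x)+l\|p-p'\|\bar B(0,1)\qquad(p,p'\in A,\ x\in B).$$

*Then $G$ is pseudo-Lipschitz around $(p_0,x_0)$ with any modulus greater than $l/\gamma$.*

*Proof.* The proof of (2.11) used no continuity in $p$. Choose $R$ with $\bar B(x_0,2R)\subset B$, and a neighbourhood $U\subset A$ of $p_0$ of diameter less than $\gamma R/l$. For $p,p'\in U$ and $x\in G(p)\cap B(x_0,R)$, we have $v_{p'}(x)\le l\|p-p'\|<\gamma R$. By (2.11),

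$$d[x,G(p')]\le\frac l\gamma\|p-p'\|.\qquad∎$$

Theorem 3.1 of [16] assumes (b₁) everywhere and gives the modulus $2l/\gamma$. Under pointwise hypotheses, the value $l/\gamma$ is by now standard [8].

THEOREM 3.2 (Inverse function theorem). *Let $X,Y$ be as in Theorem 2.1, and let $\Phi:X\rightrightarrows Y$ be u.s.c. with nonempty closed values. Suppose that (b₁) or (b₂) holds, with a fixed $\gamma>0$, at each point of the graph over an open set $B$. Then*

$$d[x,\Phi^{-1}(y)]\le\gamma^{-1}d[y,\Phi(x)]$$

*whenever $\bar B(x,R)\subset B$ and $d[y,\Phi(x)]<\gamma R$.*

*Proof.* Both conditions are invariant under translations of $Y$. Apply (2.11) to $F(y,x)=\Phi(x)-y$. ∎

## 4. APPLICATION: STABILITY OF INEQUALITIES AND EQUATIONS

Let $X=R^n$ and $Y=R^m$ be Euclidean. Let $K\subset Y$ be a closed convex cone, with dual cone $K^+=\{y^*\mid\langle y^*,k\rangle\ge0\text{ for all }k\in K\}$. For a continuous map $f:P\times X\to Y$, consider the system

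$$f(p,x)\in-K,\tag{4.1}$$

with solution set $G(p)$. A solution $(p_0,x_0)$ is *stable* if $d[x_0,G(p)]\to0$ as $p\to p_0$.

The map $F=f+K$ satisfies (a) and the standing assumptions, and it is jointly l.s.c. Fix an open neighbourhood $A\times B$ of a solution $(p_0,x_0)$.

COROLLARY 4.1. *Put $q=\min\{n,\ n-m+1+\dim K\}$. Suppose there is $\gamma>0$ such that, for each $p\in A$:*

*(i) $f(p,\cdot)$ is locally Lipschitz on $B$, and for almost every $x\in B$,*

$$\|D_xf(p,x)^Ty^*\|\ge\gamma\|y^*\|\qquad(y^*\in K^+);$$

*(ii) the distributional Laplacians of the components of $f(p,\cdot)$ belong to $L^q_{\rm loc}(B)$, as is the case when $f(p,\cdot)\in W^{2,q}_{\rm loc}$.*

*Then $(p_0,x_0)$ is stable, and $d[x,G(p)]\le\gamma^{-1}d[f(p,x),-K]$ near $(p_0,x_0)$.*

*Proof.* By (i), $D_xf^T$ is injective on $K^\perp$ at almost every point, so $\dim K\ge m-n$. Thus $d=\min\{\dim K,m-1\}$ is admissible in Theorem 2.1. It remains to construct the descent fields. Fix $p$, and work on a ball where $f(p,\cdot)$ is $L_0$-Lipschitz.

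By Moreau's decomposition, each $y^*\in S^*$ is an orthogonal sum $y_++y_-$ with $y_+\in K^+$ and $y_-\in-K$. Let $\Lambda>0$. At a point $x$ of differentiability,

$$t(z)=\{D_xf\,z-\Lambda\|z\|y_-\}$$

is a prederivative of $F(p,\cdot)$ at every $(x,y)$ in its graph, because $-y_-\in K$. It satisfies the bound in Definition 1.3 with $L=L_0+\Lambda$.

If $y_+\ne0$, take $h=-D_xf^Ty_+/\|y_+\|$, so that $\gamma\le\|h\|\le L_0$ almost everywhere. If $y_+=0$, take a constant unit field. In both cases $\operatorname{div}h\in L^q_{\rm loc}$, and

$$\frac{c_t(y^*,h)}{\|h\|}\le-\gamma\|y_+\|+L_0\|y_-\|-\Lambda\|y_-\|^2\le-\gamma+\frac{(\gamma+L_0)^2}{4\Lambda}.$$

The last inequality uses $\|y_+\|\ge1-\|y_-\|$. Taking $\Lambda$ large gives (b₂). ∎

For a system of $e\ge1$ equations and any number of scalar inequalities, the exponent is therefore $n-e+1$.

*Example 4.1 (optimality of the exponent).* Let $d$ be an integer with $\max\{0,m-n\}\le d\le m-1$, and let $q=n-m+1+d$. Write $x=(x',x'')\in R^{m-d-1}\times R^q$, and put

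$$f(p,x)=(x',\ \|x''\|+p,\ 0),\qquad K=\{0\}\times R^d,\qquad p\in R.$$

Condition (i) holds with $\gamma=1$ wherever $x''\ne0$. Yet $0\in G(0)$, while $G(p)=\emptyset$ for all $p>0$.

If $q\ge2$, the only nonzero Laplacian is $(q-1)/\|x''\|$, which belongs to $L^s_{\rm loc}$ for every $s<q$. The preceding proof then supplies descent fields with every exponent $s\in[1,q)$. So $q$ cannot be lowered in Theorem 2.1 or in Corollary 4.1. If $q=1$, the same example shows that $L^1$ functions cannot be replaced by finite measures.

COROLLARY 4.2. *Let $K=\{0\}$ and $m\le n$. Suppose there are $L_0,c>0$ such that, for each $p\in A$, the map $f(p,\cdot)$ is $L_0$-Lipschitz on $B$ and*

$$\sum_Ia_I(x)J_I(x)\ge c\quad\text{for almost every }x\in B.$$

*Here the coefficients $a_I\in W^{1,n-m+1}_{\rm loc}(B)$ may depend on $p$, and $\sum|a_I|\le1$. Then $(p_0,x_0)$ is stable, and near this point*

$$d[x,G(p)]\le\frac{L_0^{m-1}}c\|f(p,x)\|.$$

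*Proof.* Given $y^*\in S^*$, apply Lemma 1.2 with $\psi\equiv-y^*$, and put $h=\sum a_Ih_I$. Almost everywhere we have $\langle y^*,D_xf\,h\rangle\le-c$ and $c/L_0\le\|h\|\le L_0^{m-1}$. The fields $h_I$ are bounded and divergence free, so

$$\operatorname{div}h=\sum\nabla a_I\cdot h_I\in L^{n-m+1}_{\rm loc}.$$

Thus (b₂) holds with $d=0$ and $\gamma=c/L_0^{m-1}$. ∎

With constant coefficients, the hypothesis separates the origin from the convex hull of the *vectors of maximal minors*. It may hold even when the convex hull of the Jacobian matrices contains the zero matrix.

*Example 4.2.* Identify $R^4$ with $\mathbb C^2$ and $R^2$ with $\mathbb C$. Let

$$f(z)=\frac{z_1^2+z_2^2}{\|z\|},\qquad f(0)=0 .$$

This map is Lipschitz. The sum of its real Jacobian determinants with respect to $z_1$ and $z_2$ is

$$\sum_{i=1}^2\big(|\partial_{z_i}f|^2-|\partial_{\bar z_i}f|^2\big)=4-\frac{2|z_1^2+z_2^2|^2}{\|z\|^4}\ge2 .$$

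Hence Corollary 4.2 applies to the equation $f(z)=p$. Since $f$ is even, its generalized Jacobian at the origin contains the zero matrix, and the condition of [3, 12] fails.

Nor is there a real two-dimensional subspace $E$ on which $Df(z)$ is invertible for all $z\ne0$. If there were, the inverses would be uniformly bounded, by homogeneity. Hadamard's global inversion theorem would then give uniformly Lipschitz inverses for the restrictions of $f$ to the planes $z+E$, $z\notin E$. Letting $z\to0$ would make $f|_E$ injective, although $f$ is even.

## REFERENCES

1. J.-P. Aubin, *Lipschitz behavior of solutions to convex minimization problems*, Math. Oper. Res. 9 (1984), 87–111.
2. D. Azé, S. Benahmed, *On implicit multifunction theorems*, Set-Valued Anal. 16 (2008), 129–155.
3. F. H. Clarke, *On the inverse function theorem*, Pacific J. Math. 64 (1976), 97–102.
4. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.
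5. N. D. Cuong, A. Y. Kruger, *Uniform regularity of set-valued mappings and stability of implicit multifunctions*, arXiv:2001.07609.
6. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.
7. L. C. Evans, *Partial Differential Equations*, Amer. Math. Soc., Providence, 1998.
8. A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.
9. Yu. S. Ledyaev, Q. J. Zhu, *Implicit multifunction theorems*, Set-Valued Anal. 7 (1999), 209–238.
10. O. Martio, J. Väisälä, *Elliptic equations and maps of bounded length distortion*, Math. Ann. 282 (1988), 423–443.
11. H. V. Ngai, N. H. Tron, M. Théra, *Implicit multifunction theorems in complete metric spaces*, Math. Program. 139 (2013), 301–326.
12. B. H. Pourciau, *Analysis and optimization of Lipschitz continuous mappings*, J. Optim. Theory Appl. 22 (1977), 311–351.
13. Yu. G. Reshetnyak, *Space Mappings with Bounded Distortion*, Amer. Math. Soc., Providence, 1989.
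14. J. Serrin, *Local behavior of solutions of quasi-linear equations*, Acta Math. 111 (1964), 247–302.
15. N. S. Trudinger, *On Harnack type inequalities and their application to quasilinear elliptic equations*, Comm. Pure Appl. Math. 20 (1967), 721–747.
16. N. D. Yen, *Implicit function theorems for set-valued maps*, Acta Math. Vietnam. 12 (1987), no. 2, 17–28.
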